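# Optimal Error Intervals for Truly Online Kalman Filter Training of LSTM Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adaptive regression with Long Short-Term Memory (LSTM) networks trained by block-diagonal extended Kalman filters. Vural, Ergüt and Kozat bound the asymptotic squared error of such training by $4\bar\zeta^2$ when a bound $\bar\zeta$ on the linearization residual is known, and by $16\bar\zeta^2$ when it is not. Assuming bounded Jacobians, we attain $\bar\zeta^2$ without knowing $\bar\zeta$, and we show that this constant is optimal. Our guarantee is also quantitative. Over an infinite horizon, and for all $\epsilon$ at once, the number of errors above $\bar\zeta+\epsilon$ is $O(\epsilon^{-2})$ for scalar targets and $O(\epsilon^{-2}+\bar\zeta\epsilon^{-3})$ for vector targets. Both rates are optimal among dimension-free guarantees, already for linear models.

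## I. Introduction

### A. Preliminaries

In adaptive learning, a predictor estimates each value of a target sequence and updates itself once that value is revealed. LSTM networks [2] suit this task because they can retain information over long periods. The extended Kalman filter (EKF) trains them from few samples, but its cost is quadratic in the number of weights. The independent EKF (IEKF) [3] and the decoupled EKF (DEKF) [4] lower this cost by keeping one covariance block per node.

These filters linearize the network, and the linearization leaves a residual. Without statistical assumptions, the natural guarantee is that the loss converges to an interval determined by the size of this residual. In this study, we find the smallest such interval and the number of errors needed to approach it when the size of the residual is unknown.

### B. Prior Art and Comparison

The convergence of full-covariance EKF training for recurrent networks is studied in [5], [6]. The closest work to ours is that of Vural, Ergüt and Kozat [1]. Their IEKF has a dead zone, i.e., it ignores small errors. Their Theorem 1 states that the weights stay bounded and the loss converges to $[0,4\bar\zeta^2]$, provided that the covariances stay bounded and a known $\bar\zeta$ bounds the residual of every node. Their Theorem 3 mixes several filters with exponential weights and gives $[0,16\bar\zeta^2]$ for an unknown $\bar\zeta$ above a preset $\bar\zeta_{\min}$. Neither theorem gives a rate. Later work treats the local stability of DEKF under a stochastic model [7] and the local regret of first-order training [8]. It does not improve these intervals.

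More is known for linear models. With a known noise bound, dead-zone projections attain that bound asymptotically [9], [10] and have bounded cumulative squared excess error [11]. Our first algorithm adapts this technique to block-diagonal filters. With an unknown bound, Sokolov [12] obtains asymptotically optimal adaptive control from polyhedral estimates and linear programming. We therefore do not claim that asymptotic optimality is new for linear models. However, we show that an exactly optimal predictor based on a single parameter estimate can be forced to make exponentially many large errors, which our algorithm avoids.

We borrow three further ideas. Revising a target level after a movement budget is exhausted comes from subgradient level methods [13]. Enclosing an intersection by a convex combination of quadratic inequalities is used in [14], [15]. Combining predictions from coarse to fine scales is the principle of chaining [16]. To our knowledge, the resulting algorithm, its error counts and the separation between scalar and vector targets are new.

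### C. Contributions

1. We replace the constants 4 and 16 of [1] by the optimal constant 1, with no knowledge of $\bar\zeta$ and no $\bar\zeta_{\min}$ (Theorem 2 and Corollary 1).
2. We weaken the residual condition, so that it need not include the coupling between nodes.
3. We bound the number of errors above $\bar\zeta+\epsilon$ for all $\epsilon$ simultaneously, independently of the horizon (Theorem 2).
4. We prove matching lower bounds. Not knowing $\bar\zeta$ costs a constant factor with one output, and a factor of order $1+\bar\zeta/\epsilon$ with two or more (Theorem 3).
5. We show that neither a single filter nor an exponentially weighted mixture can achieve these bounds (Theorem 4).

### D. Organization of the Paper

Section II describes the problem, and Section III recalls the block-diagonal filters. Section IV develops our algorithms, Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

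## II. Model and Problem Description

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. Matrix inequalities refer to the semidefinite order.

At step $t$, the predictor receives $\mathbf x_t\in\mathbb R^{n_x}$, outputs $\hat{\mathbf d}_t$ and observes $\mathbf d_t\in[-1,1]^{n_d}$. Its error is $\mathbf e_t=\mathbf d_t-\hat{\mathbf d}_t$, and its loss is $\|\mathbf e_t\|^2$. The data may be adversarial. We measure performance by

$$N(\zeta,\epsilon)=\big|\{t\ge1:\|\mathbf e_t\|>\zeta+\epsilon\}\big|.$$

The loss converges to the interval $[0,\zeta^2]$ exactly when $N(\zeta,\epsilon)<\infty$ for all $\epsilon>0$.

We use the network of [1]:

$$
\begin{aligned}
\mathbf z_t&=\tanh(\mathbf W^{(z)}[\mathbf x_t;\mathbf y_{t-1}]),&\mathbf i_t&=\sigma(\mathbf W^{(i)}[\mathbf x_t;\mathbf y_{t-1}]),\\
\mathbf f_t&=\sigma(\mathbf W^{(f)}[\mathbf x_t;\mathbf y_{t-1}]),&\mathbf o_t&=\sigma(\mathbf W^{(o)}[\mathbf x_t;\mathbf y_{t-1}]),\\
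\mathbf c_t&=\mathbf i_t\odot\mathbf z_t+\mathbf f_t\odot\mathbf c_{t-1},&\mathbf y_t&=\mathbf o_t\odot\tanh(\mathbf c_t).
\end{aligned}
$$

Here $\sigma$ is the sigmoid and $\odot$ is the entrywise product. The output is $h_t(\boldsymbol\theta)=\tanh(\mathbf W^{(d)}\mathbf y_t)$, where $\boldsymbol\theta\in\mathbb R^{n_\theta}$ collects the weights. We split $\boldsymbol\theta$ into blocks $\boldsymbol\theta_i$, one for each of the $4n_s+n_d$ nodes, where $n_s$ is the state dimension. Our upper bounds also hold for any other differentiable models $h_t$ and any partition of the weights.

## III. EKF-Based Adaptive Training Algorithms

A filter with weights $\hat{\boldsymbol\theta}_t$ predicts $h_t(\hat{\boldsymbol\theta}_t)$. Let $\mathbf H_t$ be the Jacobian of $h_t$ at $\hat{\boldsymbol\theta}_t$, with column blocks $\mathbf H_{i,t}$. For each node, IEKF computes

$$
\begin{aligned}
\mathbf G_{i,t}&=\mathbf P_{i,t}\mathbf H_{i,t}^T(\mathbf H_{i,t}\mathbf P_{i,t}\mathbf H_{i,t}^T+r_{i,t}\mathbf I)^{-1},\\
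\hat{\boldsymbol\theta}_{i,t+1}&=\hat{\boldsymbol\theta}_{i,t}+\mathbf G_{i,t}\mathbf e_t,\\
\mathbf P_{i,t+1}&=(\mathbf I-\mathbf G_{i,t}\mathbf H_{i,t})\mathbf P_{i,t}+q_t\mathbf I,
\end{aligned}
$$

where $r_{i,t}$ and $q_t$ are artificial noise levels. DEKF replaces $\mathbf H_{i,t}\mathbf P_{i,t}\mathbf H_{i,t}^T$ in the gain by its sum over all nodes. For fixed $n_d$, both cost $O(n_\theta^2/(4n_s+n_d))$ per step, apart from the Jacobian. The filter below combines a DEKF weight update with an IEKF covariance update and has the same cost.

## IV. Algorithm Development

We first treat a known residual bound and then remove this knowledge. For comparison weights $\boldsymbol\theta$, let $\boldsymbol\chi_t=\boldsymbol\theta-\hat{\boldsymbol\theta}_t$. The network residual and the node residuals are

$$\boldsymbol\zeta_t=\mathbf e_t-\mathbf H_t\boldsymbol\chi_t,\qquad \boldsymbol\zeta_{i,t}=\mathbf e_t-\mathbf H_{i,t}\boldsymbol\chi_{i,t}.\tag{1}$$

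The condition in [1] is $\max_i\|\boldsymbol\zeta_{i,t}\|\le\bar\zeta$ along the run of the filter. Each node residual contains the first-order terms of all the other nodes, so it can be large even for a noiseless linear model. We only need a bound on

$$\omega_t(\boldsymbol\theta)=\min\Big\{\|\boldsymbol\zeta_t\|,\ \max_i\|\boldsymbol\zeta_{i,t}\|\Big\}.$$

We also assume that the Jacobians encountered satisfy $\|\mathbf H_t\|\le G$. Algorithms 1 and 2 do not need to know $G$.

**Remark 1.** Bounded Jacobians are not among the hypotheses listed in [1], but an argument that applies to general smooth models cannot simply omit this condition. Take $Q>2$ and $h_t(\theta)=Q^t(\theta-\sum_{\tau<t}d_\tau Q^{-\tau})$, and choose $d_t=\pm1$ opposite in sign to the prediction. Every error is then at least 1, although all residuals of $\theta=\sum_\tau d_\tau Q^{-\tau}$ are at most $1/(Q-1)$ in magnitude. Our proofs use no result of [1].

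### A. Performance Guarantee with Known Parameters

Fix $p_1>0$ and $\kappa>1$. At its update steps, Algorithm 1 uses any numbers $\beta_t>0$ and $q_t\ge0$ satisfying

$$\prod_t(1+\beta_t)\le\kappa,\qquad \sum_tq_t\le p_1.\tag{2}$$

For example, the $l$th update may use $\beta_t=\frac{\ln\kappa}{l(l+1)}$ and $q_t=\frac{p_1}{l(l+1)}$. The parameter $\kappa$ limits how far the covariances can contract.

**Algorithm 1** (dead zone $a\ge0$, initial weights $\hat{\boldsymbol\theta}_1$). Set $\mathbf P_{i,1}=p_1\mathbf I$ and $\Gamma_1=0$. At step $t$:

1. Predict, observe $\mathbf d_t$ and set $\xi_t=(\|\mathbf e_t\|-a)_+$. If $\xi_t=0$, end the step with no change.
2. Set $\mathbf g_{i,t}=\mathbf H_{i,t}^T\mathbf e_t/\|\mathbf e_t\|$, $s_{i,t}=\mathbf g_{i,t}^T\mathbf P_{i,t}\mathbf g_{i,t}$ and $s_t=\sum_is_{i,t}$. If $s_t=0$, set $\Gamma_{t+1}=\infty$ and end the step.
3. Set $\Gamma_{t+1}=\Gamma_t+\xi_t^2/s_t$. For each node, set

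$$
\hat{\boldsymbol\theta}_{i,t+1}=\hat{\boldsymbol\theta}_{i,t}+\frac{\xi_t}{s_t}\mathbf P_{i,t}\mathbf g_{i,t},\qquad
\mathbf P_{i,t+1}=\mathbf P_{i,t}-\frac{\mathbf P_{i,t}\mathbf g_{i,t}\mathbf g_{i,t}^T\mathbf P_{i,t}}{s_{i,t}+s_{i,t}/\beta_t}+q_t\mathbf I.
$$

The last fraction is taken to be zero when $s_{i,t}=0$.

Both updates treat the component of the output along $\mathbf e_t$ as a scalar measurement. The weight update is that of DEKF with noise level $as_t/\xi_t$, and the covariance update is that of IEKF with $r_{i,t}=s_{i,t}/\beta_t$. The next lemma shows that the observable quantity $\Gamma_t$ both controls the errors and tests the dead zone.

**Lemma 1.** *Algorithm 1 has the following properties.*

1. *On any data, $\mathbf 0<\mathbf P_{i,t}\le2p_1\mathbf I$. If $\Gamma_t<\infty$, then $\sum_{\tau<t}\xi_\tau^2\le2p_1G^2\Gamma_t$.*
2. *If $\omega_\tau(\boldsymbol\theta)\le a$ for all $\tau<t$, then $\Gamma_t\le\kappa\|\boldsymbol\chi_1\|^2/p_1$ and $\|\boldsymbol\chi_t\|^2\le2\kappa\|\boldsymbol\chi_1\|^2$.*

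*Proof.* See Appendix A.

**Theorem 1.** *Run Algorithm 1 with $a=\bar\zeta$, and suppose that some $\boldsymbol\theta$ satisfies $\omega_t(\boldsymbol\theta)\le\bar\zeta$ for all $t$. Then the weights stay bounded, and*

$$\sum_{t\ge1}(\|\mathbf e_t\|-\bar\zeta)_+^2\le2\kappa G^2\|\boldsymbol\theta-\hat{\boldsymbol\theta}_1\|^2.$$

*In particular, $N(\bar\zeta,\epsilon)\le2\kappa G^2\|\boldsymbol\theta-\hat{\boldsymbol\theta}_1\|^2/\epsilon^2$, and the loss converges to $[0,\bar\zeta^2]$.*

*Proof.* See Appendix A.

### B. Truly Online Form

We now compete with the weights in a chosen ball $\mathcal B=\{\boldsymbol\theta:\|\boldsymbol\theta-\boldsymbol\theta^0\|\le D\}$. Corollary 1 below dispenses with the choice of $D$. Let

$$\delta_k=\sqrt{n_d}\,4^{-k}\quad(k\ge0),\qquad \alpha=\min\{n_d,2\}.$$

Algorithm 2 maintains a lower bound $L_t$ on the unknown residual level. Its $k$th instance of Algorithm 1 tries a dead zone at most $\delta_k$ above $L_t$. An instance that violates the conclusions of Lemma 1 raises the lower bound for all instances.

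**Algorithm 2.** Set $L_1=0$. At step $t$, let $K_t=1+\lfloor\log_4t\rfloor$ and proceed as follows.

1. For $k\in[K_t]$, let $a_{k,t}$ be the least multiple of $\delta_k$ strictly above $L_t$. If instance $k$ is new or $a_{k,t}\ne a_{k,t-1}$, start it afresh with dead zone $a_{k,t}$. Its initial weights may be any point of $\mathcal B$, such as the projection of its previous weights.
2. Collect the predictions $\hat{\mathbf d}_{k,t}$. Put $\rho_k=L_t+2\delta_k$ and $\mathbf m_0=\mathbf 0$. For $k=1,\dots,K_t$, compute
$$\mathbf m_k=(1-\lambda_k)\mathbf m_{k-1}+\lambda_k\hat{\mathbf d}_{k,t},\qquad \lambda_k=\min\Big\{1,\frac{\rho_{k-1}^\alpha-\rho_k^\alpha}{\|\hat{\mathbf d}_{k,t}-\mathbf m_{k-1}\|^\alpha}\Big\},\tag{3}$$
with $\lambda_k=1$ if the denominator vanishes. Output $\hat{\mathbf d}_t=\mathbf m_{K_t}$.
3. Observe $\mathbf d_t$ and update each instance with its own error. An instance raises an *alarm* if its updated variables satisfy
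$$\Gamma>4\kappa D^2/p_1\quad\text{or}\quad\|\hat{\boldsymbol\theta}-\boldsymbol\theta^0\|>(1+\sqrt{8\kappa})D.$$
4. Let $L_{t+1}$ be the maximum of $L_t$ and the dead zones of the instances that raised an alarm.

Finer instances keep being started and restarted, so their own large errors need never stop. Rule (3) lets them refine the prediction while limiting the harm they can do.

**Lemma 2.** *At every step $t$, the following hold for each $k\in[K_t]$.*

1. *If $\|\mathbf d_t-\mathbf m_k\|>\rho_k$, then some $j\in[k]$ satisfies both $\|\mathbf d_t-\hat{\mathbf d}_{j,t}\|>\rho_j$ and $\|\mathbf d_t-\hat{\mathbf d}_{j,t}\|\ge\|\mathbf d_t-\mathbf m_k\|$.*
2. *The distance $\|\hat{\mathbf d}_t-\mathbf m_k\|$ is at most $2\delta_k$ if $n_d=1$, and at most $\sqrt{12\delta_k\rho_k}$ if $n_d\ge2$.*

*Proof.* See Appendix B.

An *epoch* of an instance lasts from one of its starts until the next, or forever if there is no next start. We call $\bar\zeta\in[0,\sqrt{n_d}]$ *admissible* if every epoch with dead zone $a\ge\bar\zeta$ has some $\boldsymbol\theta\in\mathcal B$ with $\omega_t(\boldsymbol\theta)\le a$ throughout that epoch. In particular, it suffices that $\bar\zeta$ bounds the network residuals, or the node residuals, of one $\boldsymbol\theta\in\mathcal B$ in all instances. Levels above $\sqrt{n_d}$ are already attained by the zero predictor.

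Our main result is the following.

**Theorem 2.** *Algorithm 2 has the following guarantees.*

1. *On any data, all weights used for prediction lie within $(1+\sqrt{8\kappa})D$ of $\boldsymbol\theta^0$, and all covariances are at most $2p_1\mathbf I$.*
2. *For every admissible $\bar\zeta$ and every $\epsilon\in(0,1]$,*
$$N(\bar\zeta,\epsilon)\le C\left(\frac{3072\,\kappa G^2D^2}{\epsilon^2}+\frac{32\sqrt{n_d}}{\epsilon}\right),\qquad C=\begin{cases}1,&n_d=1,\\12(1+\bar\zeta/\epsilon),&n_d\ge2.\end{cases}\tag{4}$$
*In particular, the loss converges to $[0,\bar\zeta^2]$.*

*Proof.* See Appendix B.

**Remark 2.** Step $t$ costs $O(\log t)$ filter updates. If $K_t$ is capped at $K$, then Lemma 2 and Step 4 of the proof show that only finitely many errors exceed $\bar\zeta+2\delta_K$. Take $K\ge1+\log_2(\sqrt{n_d}/\bar\zeta_{\min})$, the number of filters used in [1]. Then $2\delta_K\le\bar\zeta_{\min}^2/2$. In the setting $\bar\zeta\ge\bar\zeta_{\min}=0.01$ of [1], this gives $[0,1.011\bar\zeta^2]$ in place of $[0,16\bar\zeta^2]$ at the same order of cost.

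Under the node condition of [1], the radius can be found from the data. Start with $D=1$, and keep for each node a matrix $\mathbf A_i$ and a vector $\mathbf b_i$, both initially empty. After each step, inspect every row $\mathbf r$ of the block $\mathbf H_{i,t}$ of every instance. If $\mathbf r$ is outside the row space of $\mathbf A_i$, append it to $\mathbf A_i$ and append

$$\|\mathbf e_t\|+\sqrt{n_d}+|\mathbf r(\hat{\boldsymbol\theta}_{i,t}-\boldsymbol\theta_i^0)|$$

to $\mathbf b_i$, using the error and weights of that instance. If any row was appended, restart Algorithm 2 with

$$D^2=1+\sum_i\|\mathbf A_i^+\|^2\|\mathbf b_i\|^2,$$

where $\mathbf A_i^+$ is the pseudoinverse. In exact arithmetic, the row tests have the same order of cost as the IEKF updates.

**Corollary 1.** *Suppose that the Jacobians are bounded, and that some $\boldsymbol\theta\in\mathbb R^{n_\theta}$ satisfies $\|\boldsymbol\zeta_{i,t}\|\le\bar\zeta\le\sqrt{n_d}$ for all nodes, instances and steps of this variant. Then its weights stay bounded and its loss converges to $[0,\bar\zeta^2]$. No bound on $\bar\zeta$, $G$ or $\|\boldsymbol\theta\|$ is supplied to it.*

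*Proof.* See Appendix B.

**Remark 3.** As in [1], the residuals are evaluated along the algorithm's own run. Admissibility can also be verified in advance. Suppose that

$$\nu=\min_{\boldsymbol\theta\in\mathcal B}\ \sup_t\|\mathbf d_t-h_t(\boldsymbol\theta)\|\tag{5}$$

and that the Jacobians are $S$-Lipschitz on the ball in part 1 of Theorem 2. For the minimizer, Taylor's theorem gives $\|\boldsymbol\zeta_t\|\le\nu+S\|\boldsymbol\chi_t\|^2/2$. In an epoch with $a\ge\nu+4\kappa SD^2$, induction with Lemma 1 then gives $\|\boldsymbol\chi_t\|^2\le8\kappa D^2$ and $\|\boldsymbol\zeta_t\|\le a$. Hence $\nu+4\kappa SD^2$ is admissible whenever it is at most $\sqrt{n_d}$.

The curvature term can be removed altogether by replacing the filters with enumeration [17]. The resulting error bound is exponential in $n_\theta$.

**Corollary 2.** *Suppose that every $h_t$ is $G$-Lipschitz on $\mathcal B$ for a known $G>0$, and that $\nu\le\sqrt{n_d}$. In each epoch, let instance $k$ go through a finite $(\delta_k/G)$-net of $\mathcal B$. It discards its current point whenever the error exceeds $a_{k,t}+\delta_k$, and raises an alarm when no point remains. Then the loss of Algorithm 2 converges to $[0,\nu^2]$, the interval of the best network in $\mathcal B$.*

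*Proof.* See Appendix B.

## V. Lower Bounds

All predictors in this section are deterministic. Let $\mathbf u_1,\mathbf u_2$ denote the first coordinate vectors of the output space.

The constant 1 cannot be improved for LSTMs. With zero inputs and zero initial states, $h_t\equiv\mathbf 0$, so all residuals equal $\mathbf d_t$. Choosing $\mathbf d_t=\pm\bar\zeta\mathbf u_1$ against the prediction forces a loss of at least $\bar\zeta^2$ at every step.

For the rates, we use linear models $h_t=\mathbf W\mathbf x_t$ with $\|\mathbf x_t\|\le G$. Their network residual is $\mathbf d_t-\mathbf W\mathbf x_t$, which does not depend on the predictor. Call a sequence *$\zeta$-fittable* if some $\mathbf W$ with $\|\mathbf W\|_F\le D$ satisfies $\|\mathbf d_t-\mathbf W\mathbf x_t\|\le\zeta$ for all $t$. For $\zeta\le1$, Algorithm 2 with $\boldsymbol\theta^0=\mathbf 0$ obeys (4) with $\bar\zeta=\zeta$ on every such sequence, whatever the input dimension.

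**Theorem 3.** *Fix $n_d$, $G$ and $D$. Suppose that for every input dimension there is a predictor satisfying $N(\zeta,\epsilon)\le F(\zeta,\epsilon)$ on all $\zeta$-fittable sequences, for all $\zeta\in[0,1]$ and $\epsilon\in(0,1]$. Here $F$ is finite and independent of the input dimension. Then, whenever $\zeta+2\epsilon\le1$:*

1. *For every $n_d$, $\ F(\zeta,\epsilon)\ge\left\lfloor\dfrac{G^2D^2}{4\epsilon^2}\right\rfloor$.*
2. *For $n_d\ge2$, $\ F(\zeta,\epsilon)\ge\left\lfloor\dfrac{\zeta}{16\epsilon}\right\rfloor\left(\left\lfloor\dfrac{G^2D^2}{32\epsilon^2}\right\rfloor-1\right)$.*

*Proof.* See Appendix C.

**Remark 4.** For fixed $\kappa$, these bounds match (4) up to constant factors when $\epsilon\le\min\{GD/8,\,G^2D^2/\sqrt{n_d}\}$. With a known level, Theorem 1 gives order $G^2D^2/\epsilon^2$ for every $n_d$. The extra factor for vector targets is therefore the price of adapting to the level.

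The coefficients in (3) depend on the current predictions, and hence on the current input. The next theorem shows that some such dependence is necessary.

**Theorem 4.** *Let $n_d=G=D=1$. Suppose that a predictor outputs $\hat{\boldsymbol\theta}_t^T\mathbf x_t$, with $\hat{\boldsymbol\theta}_t$ fixed before $\mathbf x_t$ is seen. Suppose also that its loss converges to $[0,\zeta^2]$ on every $\zeta$-fittable sequence, for every $\zeta\le1/4$. Then it makes at least $\lfloor e^{n_x/256}\rfloor$ errors of size at least $3/4$ on some $1/4$-fittable sequence.*

*Proof.* See Appendix C.

On linear models, this class includes single filters and the exponentially weighted mixture of [1]. For Algorithm 2, the number of such errors is bounded independently of $n_x$.

## VI. Conclusion

We have shown that block-diagonal Kalman filter training can reach the optimal loss interval $[0,\bar\zeta^2]$ without knowing $\bar\zeta$. We have also determined the optimal dimension-free number of errors above $\bar\zeta+\epsilon$, which differs for scalar and vector targets.

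Our results are theoretical, and we make no claim about empirical accuracy. The rate lower bounds use linear models, so a particular architecture may allow better rates. It also remains open whether the contraction limit in (2) can be removed while keeping the same bounds.

## Appendix A

**Proof of Lemma 1.** Let $\mathbf P_t$ be the block-diagonal matrix with blocks $\mathbf P_{i,t}$, and let $\mathbf g_t$ stack the vectors $\mathbf g_{i,t}$.

*Part 1.* The Cauchy–Schwarz inequality gives $\mathbf P_{i,t}\mathbf g_{i,t}\mathbf g_{i,t}^T\mathbf P_{i,t}\le s_{i,t}\mathbf P_{i,t}$. Every update therefore satisfies

$$(1+\beta_t)^{-1}\mathbf P_t\le\mathbf P_{t+1}\le\mathbf P_t+q_t\mathbf I.\tag{6}$$

By (2), $\mathbf 0<\mathbf P_t\le2p_1\mathbf I$. Since $\|\mathbf g_t\|\le G$, we have $s_t\le2p_1G^2$. Thus $\xi_t^2\le2p_1G^2(\Gamma_{t+1}-\Gamma_t)$ as long as $\Gamma_{t+1}$ is finite, and summing proves the claim.

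*Part 2.* Consider a step with $\xi_t>0$ and $\omega_t(\boldsymbol\theta)\le a$. If $\|\boldsymbol\zeta_t\|\le a$, then (1) gives

$$\mathbf g_t^T\boldsymbol\chi_t=\frac{\mathbf e_t^T(\mathbf e_t-\boldsymbol\zeta_t)}{\|\mathbf e_t\|}\ge\xi_t.$$

Otherwise all node residuals have norm at most $a$, and the same calculation gives $\mathbf g_{i,t}^T\boldsymbol\chi_{i,t}\ge\xi_t>0$ for every $i$. Summing over $i$ again yields $\mathbf g_t^T\boldsymbol\chi_t\ge\xi_t$. In particular, $s_t>0$.

Let $V_t=\boldsymbol\chi_t^T\mathbf P_t^{-1}\boldsymbol\chi_t$. Since $\boldsymbol\chi_{t+1}=\boldsymbol\chi_t-(\xi_t/s_t)\mathbf P_t\mathbf g_t$,

$$\boldsymbol\chi_{t+1}^T\mathbf P_t^{-1}\boldsymbol\chi_{t+1}=V_t-\frac{2\xi_t}{s_t}\mathbf g_t^T\boldsymbol\chi_t+\frac{\xi_t^2}{s_t}\le V_t-\frac{\xi_t^2}{s_t}.$$

By (6), $V_{t+1}\le(1+\beta_t)(V_t-\xi_t^2/s_t)$, and so

$$V_{t+1}+\Gamma_{t+1}\le(1+\beta_t)(V_t+\Gamma_t).$$

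Steps with $\xi_t=0$ change nothing. Hence $V_t+\Gamma_t\le\kappa\|\boldsymbol\chi_1\|^2/p_1$ by (2). Both claims follow, using $\|\boldsymbol\chi_t\|^2\le2p_1V_t$. ∎

**Proof of Theorem 1.** Part 2 of Lemma 1 bounds $\|\boldsymbol\chi_t\|$ and $\Gamma_t$ for all $t$. Substitute the bound on $\Gamma_t$ into part 1 and let $t\to\infty$. Each step counted by $N(\bar\zeta,\epsilon)$ contributes more than $\epsilon^2$ to the sum. ∎

## Appendix B

**Proof of Lemma 2.** We omit the index $t$.

*Part 1.* Put

$$\phi_k=\|\mathbf d-\mathbf m_k\|^\alpha-\rho_k^\alpha,\qquad\psi_k=\|\mathbf d-\hat{\mathbf d}_k\|^\alpha-\rho_k^\alpha.$$

We claim that

$$\phi_k\le\max\{\phi_{k-1},\psi_k\}.\tag{7}$$

If $\lambda_k=1$, then $\phi_k=\psi_k$. Suppose that $\lambda_k<1$.

For $n_d=1$, we may assume by symmetry that $\hat d_k>m_{k-1}$. Then $m_k=m_{k-1}+\rho_{k-1}-\rho_k<\hat d_k$. If $d\ge m_k$, then $\phi_k=\phi_{k-1}$. If $d<m_k$, then $\phi_k\le\psi_k$.

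For $n_d\ge2$, we use the identity

$$\|\mathbf d-\mathbf m_k\|^2=(1-\lambda_k)\|\mathbf d-\mathbf m_{k-1}\|^2+\lambda_k\|\mathbf d-\hat{\mathbf d}_k\|^2-\lambda_k(1-\lambda_k)\|\hat{\mathbf d}_k-\mathbf m_{k-1}\|^2.$$

Substituting $\lambda_k\|\hat{\mathbf d}_k-\mathbf m_{k-1}\|^2=\rho_{k-1}^2-\rho_k^2$ gives $\phi_k=(1-\lambda_k)\phi_{k-1}+\lambda_k\psi_k$. This proves (7).

Now $\phi_0<0$, because $\|\mathbf d\|\le\sqrt{n_d}<\rho_0$. If $\phi_k>0$, iterating (7) gives $j\in[k]$ with $\psi_j\ge\phi_k>0$. Since $\rho_j\ge\rho_k$, both assertions follow.

*Part 2.* By (3) and $\lambda_j^\alpha\le\lambda_j$,

$$\|\mathbf m_j-\mathbf m_{j-1}\|^\alpha\le\rho_{j-1}^\alpha-\rho_j^\alpha.$$

For $\alpha=1$, the sum over $j>k$ telescopes to at most $2\delta_k$. For $\alpha=2$ and $j>k$, the right side equals $6\delta_j(\rho_{j-1}+\rho_j)\le12\delta_j\rho_k$. Take square roots and use $\sum_{j>k}\sqrt{\delta_j}=\sqrt{\delta_k}$. ∎

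**Proof of Theorem 2.** An alarm of instance $k$ gives $a_{k,t+1}>L_{t+1}\ge a_{k,t}$, so it ends the epoch. Thus every weight vector used for prediction either lies in $\mathcal B$ or has passed the alarm test. Together with Lemma 1, this proves part 1.

Write $\xi_{j,t}=(\|\mathbf d_t-\hat{\mathbf d}_{j,t}\|-a_{j,t})_+$. By part 1 of Lemma 1, the alarm-free steps of any one epoch of instance $j$ satisfy

$$\sum_t\xi_{j,t}^2\le B:=8\kappa G^2D^2.\tag{8}$$

This holds even when the dead zone is too small. We prove part 2 in four steps.

*Step 1: the lower bound is valid.* In an epoch with dead zone $a\ge\bar\zeta$, admissibility lets us apply part 2 of Lemma 1 with $\|\boldsymbol\chi_1\|\le2D$. We get $\Gamma\le4\kappa D^2/p_1$ and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^0\|\le D+\sqrt{8\kappa}D$, so no alarm occurs. Therefore $L_t\le\bar\zeta$ for all $t$.

*Step 2: choice of scale.* Let $k$ be the least index with $\delta_k\le\epsilon/(4C)$. Then $k\ge1$, and

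$$1/\delta_k<16C/\epsilon.\tag{9}$$

At every step with $K_t\ge k$, we have

$$\rho_k\le\bar\zeta+\epsilon/2,\qquad\|\hat{\mathbf d}_t-\mathbf m_k\|\le\epsilon/2.\tag{10}$$

The second inequality follows from Lemma 2. Indeed, $2\delta_k\le\epsilon/2$, and for $n_d\ge2$ we have $12\delta_k\rho_k\le3\epsilon(\bar\zeta+\epsilon)/C=\epsilon^2/4$.

Call a step *exceptional* if $K_t<k$ or if some instance $j\le k$ raises an alarm. There are fewer than $4^k=\sqrt{n_d}/\delta_k$ steps of the first kind. At a step of the second kind, $(L_t,L_{t+1}]$ contains $a_{j,t}$, which is a multiple of $\delta_k$. These intervals are disjoint subsets of $(0,\bar\zeta]$. Hence there are at most $2\sqrt{n_d}/\delta_k$ exceptional steps in total.

*Step 3: charging errors to instances.* Consider a nonexceptional step with $\|\mathbf d_t-\hat{\mathbf d}_t\|>\bar\zeta+\epsilon$. By (10),

$$\|\mathbf d_t-\mathbf m_k\|>\bar\zeta+\epsilon/2\ge\rho_k.$$

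Lemma 2 gives an instance $j\le k$ whose error exceeds both $L_t+2\delta_j$ and $\bar\zeta+\epsilon/2$. Since $a_{j,t}\le L_t+\delta_j$,

$$\xi_{j,t}>\max\{\delta_j,\ \bar\zeta+\epsilon/2-a_{j,t}\}.\tag{11}$$

Charge the step to the current epoch of one such instance.

*Step 4: counting the charges.* The dead zones of the successive epochs of instance $j$ are strictly increasing multiples of $\delta_j$, and none exceeds $\bar\zeta+\delta_j$. There are thus finitely many epochs. Number them $l=1,2,\dots$ backwards from the last.

The dead zone of epoch $l$ is at most $\bar\zeta+(2-l)\delta_j$. By (11), each step charged to it satisfies

$$\xi_{j,t}>\tfrac23\delta_j+\tfrac13\big(\epsilon/2+(l-2)\delta_j\big)=\tfrac13(\epsilon/2+l\delta_j).$$

By (8), the number of steps charged to instance $j$ is at most

$$\sum_{l\ge1}\frac{9B}{(\epsilon/2+l\delta_j)^2}\le\int_0^\infty\frac{9B\,dx}{(\epsilon/2+x\delta_j)^2}=\frac{18B}{\epsilon\delta_j}.$$

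Since $\sum_{j\le k}1/\delta_j\le4/(3\delta_k)$, adding the exceptional steps gives

$$N(\bar\zeta,\epsilon)\le\frac1{\delta_k}\left(\frac{24B}{\epsilon}+2\sqrt{n_d}\right).$$

Substituting (9) and the value of $B$ proves (4). ∎

**Proof of Corollary 1.** The rows of each $\mathbf A_i$ are linearly independent, so there are at most $n_\theta$ restarts. Consider the final $\mathbf A_i$, $\mathbf b_i$ and $D$.

A row $\mathbf r$ stored at step $t$ satisfies

$$|\mathbf r\boldsymbol\chi_{i,t}|\le\|\mathbf e_t-\boldsymbol\zeta_{i,t}\|\le\|\mathbf e_t\|+\sqrt{n_d}.$$

Hence $\|\mathbf A_i(\boldsymbol\theta_i-\boldsymbol\theta_i^0)\|\le\|\mathbf b_i\|$. Define

$$\boldsymbol\theta_i'=\boldsymbol\theta_i^0+\mathbf A_i^+\mathbf A_i(\boldsymbol\theta_i-\boldsymbol\theta_i^0).$$

Then $\|\boldsymbol\theta'-\boldsymbol\theta^0\|\le D$ and $\boldsymbol\theta_i-\boldsymbol\theta_i'\in\ker\mathbf A_i$. Every row of every $\mathbf H_{i,t}$ lies in the row space of $\mathbf A_i$, so $\boldsymbol\theta'$ has the same residuals as $\boldsymbol\theta$. Thus $\bar\zeta$ is admissible for the final run, and Theorem 2 applies. ∎

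**Proof of Corollary 2.** The net of instance $k$ contains a point within $\delta_k/G$ of the minimizer in (5). The error of this point never exceeds $\nu+\delta_k$, so it is never discarded when the dead zone is at least $\nu$. Hence $L_t\le\nu$.

Lemma 2 holds for arbitrary predictions, so Steps 2 and 3 above apply with $\bar\zeta=\nu$. By (11), every charged step discards a net point. Each instance $j\le k$ has finitely many epochs and a finite net. Therefore $N(\nu,\epsilon)<\infty$ for every $\epsilon>0$. ∎

## Appendix C

Finite sequences are continued with zero inputs and zero targets.

**Proof of Theorem 3.** By rescaling the inputs, we may take $G=1$.

*Part 1.* Present $\lfloor D^2/(4\epsilon^2)\rfloor$ orthonormal inputs. At each step, choose the target $\pm(\zeta+2\epsilon)\mathbf u_1$ farther from the prediction. Every error is then at least $\zeta+2\epsilon$. The matrix that maps each input to $\pm2\epsilon\mathbf u_1$, with the sign of its target, shows that the sequence is $\zeta$-fittable.

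*Part 2.* Put $c=4\epsilon$, $J=\lfloor\zeta/(16\epsilon)\rfloor$ and $M=\lfloor D^2/(2c^2)\rfloor-1$. We may assume that $J,M\ge1$. For $j\in[J+1]$, define

$$\ell_j=\sqrt{\zeta^2-(J+1-j)c^2},\qquad\epsilon_j=\sqrt{\ell_j^2+c^2/4}-\ell_j\in(0,1].$$

Since $Jc^2\le\zeta\epsilon$ and $\zeta>\epsilon$, we have $\zeta-\epsilon<\ell_j\le\zeta$. Choose

$$n_x\ge J+\sum_{j\le J}\big(M+F(\ell_j,\epsilon_j)+1\big),$$

and take an orthonormal basis $\mathbf w_1,\dots,\mathbf w_J,\mathbf v_1,\mathbf v_2,\dots$ of the input space.

The sequence has $J$ phases. If step $t$ belongs to phase $j$, its input is $(\mathbf w_j+\mathbf v_t)/\sqrt2$, and its target is chosen as follows.

- If the first coordinate of the prediction is below $c/2$, choose $c\mathbf u_1\pm\ell_j\mathbf u_2$, with the sign opposite to the second coordinate of the prediction. The error exceeds $\ell_j+\epsilon_j$.
- Otherwise choose $-\ell_j\mathbf u_1$, and call the step a *hit*. The error is at least $\ell_j+c/2>\zeta+\epsilon$.

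Each phase ends at its $M$th hit. All targets of phase $j$ have norm at most $\sqrt{\ell_j^2+c^2}=\ell_{j+1}\le\zeta$.

We claim that every prefix ending in phase $j$ is $\ell_j$-fittable. Set $\mathbf W\mathbf w_j=\sqrt2c\,\mathbf u_1$, and set $\mathbf W\mathbf v_t=-\sqrt2c\,\mathbf u_1$ for the hits $t$ of phase $j$ in that prefix. Let $\mathbf W$ vanish on all other basis vectors. Then $\|\mathbf W\|_F^2\le2c^2(M+1)\le D^2$. In phase $j$, this model outputs $\mathbf 0$ at hits and $c\mathbf u_1$ at the other steps, so its error is $\ell_j$. In earlier phases it outputs $\mathbf 0$, and the targets have norm at most $\ell_j$. This proves the claim.

The assumed guarantee now shows that phase $j$ has at most $F(\ell_j,\epsilon_j)$ steps that are not hits. Hence all phases end before the basis is exhausted. The complete sequence is $\zeta$-fittable with $\mathbf W=\mathbf 0$, and it contains $JM$ hits. Therefore $F(\zeta,\epsilon)\ge JM$. ∎

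**Proof of Theorem 4.** Let $M=\lfloor e^{n_x/256}\rfloor$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm n_x^{-1/2}\}^{n_x}$ have inner product above $1/8$ in magnitude with probability at most $2e^{-n_x/128}$. A union bound gives unit vectors $\mathbf v_1,\dots,\mathbf v_M$ with $|\mathbf v_i^T\mathbf v_j|\le1/8$ for $i\ne j$.

Put $\delta=1/(16M)$ and $\ell_j=1/8+2(j-1)\delta$. In phase $j\in[M]$, present the input $\delta\mathbf v_j$ with target $\ell_j+\delta$ as long as $\hat{\boldsymbol\theta}_t^T\mathbf v_j<3/4$. Each such step has error above $\ell_j+\delta/4$. As soon as $\hat{\boldsymbol\theta}_t^T\mathbf v_j\ge3/4$, close the phase by presenting the input $\mathbf v_j$ with target 0. This step has error at least $3/4$.

Suppose that phase $j$ never closes. The weight vector $\mathbf v_j$ has error $\ell_j$ during this phase. In each earlier phase $i$, its error is at most $\ell_i+2\delta\le\ell_j$ before the closing step, and at most $1/8\le\ell_j$ at that step. The sequence is then $\ell_j$-fittable, while infinitely many errors exceed $\ell_j+\delta/4$. This contradicts the hypothesis.

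Thus all $M$ phases close. Every target lies in $[0,1/4]$, so the zero weight vector makes the complete sequence $1/4$-fittable. ∎

## References

[1] N. M. Vural, S. Ergüt and S. S. Kozat, "An efficient and effective second-order training algorithm for LSTM-based adaptive learning," arXiv:1910.09857.

[2] S. Hochreiter and J. Schmidhuber, "Long short-term memory," *Neural Computation*, 1997.

[3] S. Shah, F. Palmieri and M. Datum, "Optimal filtering algorithms for fast learning in feedforward neural networks," *Neural Networks*, 1992.

[4] G. V. Puskorius and L. A. Feldkamp, "Neurocontrol of nonlinear dynamical systems with Kalman filter trained recurrent networks," *IEEE Trans. Neural Networks*, 1994.

[5] J. de J. Rubio and W. Yu, "Nonlinear system identification with recurrent neural networks and dead-zone Kalman filter algorithm," *Neurocomputing*, 2007.

[6] X. Wang and Y. Huang, "Convergence study in extended Kalman filter-based training of recurrent neural networks," *IEEE Trans. Neural Networks*, 2011.

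[7] N. M. Vural, F. Ilhan and S. S. Kozat, "Stability of the decoupled extended Kalman filter learning algorithm in LSTM-based online learning," arXiv:1911.12258.

[8] N. M. Vural, S. F. Yilmaz, F. Ilhan and S. S. Kozat, "RNN-based online learning: An efficient first-order optimization algorithm with a convergence guarantee," arXiv:2003.03601.

[9] V. A. Yakubovich, "Recurrent finitely convergent algorithms for solving systems of inequalities," *Soviet Mathematics Doklady*, 1966.

[10] S. Gollamudi, S. Nagaraj, S. Kapoor and Y.-F. Huang, "Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size," *IEEE Signal Processing Letters*, 1998.

[11] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz and Y. Singer, "Online passive-aggressive algorithms," *J. Machine Learning Research*, 2006.

[12] V. F. Sokolov, "Problems of adaptive optimal control of discrete-time systems under bounded disturbance and linear performance indexes," *Avtomatika i Telemekhanika*, no. 6, pp. 155–171, 2018.

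[13] J.-L. Goffin and K. C. Kiwiel, "Convergence of a simple subgradient level method," *Mathematical Programming*, 1999.

[14] E. Fogel and Y. F. Huang, "On the value of information in system identification: Bounded noise case," *Automatica*, 1982.

[15] S. Bubeck, Y. T. Lee and M. Singh, "A geometric alternative to Nesterov's accelerated gradient descent," arXiv:1506.08187.

[16] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," *Proc. COLT*, 2015.

[17] E. M. Gold, "Language identification in the limit," *Information and Control*, 1967.
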